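# Optimal Sample Size for Randomly Perturbed Functional Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we determine how many observations are needed to recover the Markov equivalence class of a Gaussian functional directed acyclic graph (DAG), when strong faithfulness is replaced by a small amount of randomness in the edges. We start from an arbitrary linear structural equation model of fixed maximum degree, and add independent uniform noise of size $\sigma(ab)^{-\alpha}$, $0<\sigma\le1$, to the $(a,b)$th standardized coefficient of every edge operator. We suppose that the curves are fully observed, that the error eigenvalues decay as $a^{-\gamma}$ with $1<\gamma<2\alpha-1$, and that small groups of curves are well conditioned. For a large number $p$ of nodes, the minimax sample size then has the exact order $\sigma^{-4}(\log p)^{4\alpha-1}$. A variant of the functional PC-algorithm attains this order, and no estimator improves on it. When the nodes have a fixed finite dimension $d$ and $\sigma$ is fixed, the same problem has sample size $p^{2/\lceil 3d^2/4\rceil}$, up to a logarithmic factor.

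**Keywords:** Functional data, graphical model, minimax lower bound, partial correlation operator, smoothed analysis, strong faithfulness.

## 1. Introduction

In this article, we ask how large a functional DAG can be learned from $n$ observations when there is no guarantee that its conditional dependences are strong. Lee, Li and Li (2024) extended the PC-algorithm to Gaussian random functions through the conditional covariance operator (CCO) and the partial correlation operator (PCO). Their Theorems 3 and 4 give consistency under functional versions of *strong faithfulness* (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007): every nonzero CCO or PCO with a small conditioning set must exceed the estimation error. We study what remains possible once this assumption is dropped.

Let $\mathsf G$ be a DAG on $\mathsf V=\{1,\ldots,p\}$, in which each node has at most $m$ neighbors. Write $\mathrm{pa}(j)$ and $\mathrm{ch}(j)$ for the parents and children of $j$. A path $i-k-j$ is *unshielded* if $i$ and $j$ are not adjacent, and is a *collider* if $i\to k\leftarrow j$. The target is the completed partially directed acyclic graph, $\mathrm{CPDAG}(\mathsf G)$, which represents the Markov equivalence class of $\mathsf G$. It is determined by the skeleton and the unshielded colliders.

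There are two reasons to drop strong faithfulness. First, in the form used by Lee et al. (2024), it forces every node to have $o(n)$ ancestors, whatever the edge operators are; see Proposition 2. Second, Uhler et al. (2013) showed that it fails for most parameters of large scalar models, by drawing the edge coefficients uniformly from a cube. One might expect functions to fare even worse.

We show that they fare much better. We draw each edge operator uniformly from a Hilbert cube with an arbitrary center and with half-widths $\sigma(ab)^{-\alpha}$. Under the eigenvalue and conditioning requirements of Section 2, and for fixed $m$ and $\sigma$, the minimax sample sizes are as follows.

| Dimension of a node | $1$ | $2$ | $3$ | $d$ | $\infty$ |
|---|---|---|---|---|---|
| Sample size | $p^2$ | $p^{2/3}$ | $p^{2/7}$ | $p^{2/\lceil 3d^2/4\rceil}$ | $(\log p)^{4\alpha-1}$ |

The last entry is our main result and is sharp up to constants. The other entries are sharp up to a logarithmic factor.

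The analysis has three difficulties. The first is that a PCO depends nonlinearly on all the edge operators, and the center of the cube may be exactly unfaithful. We reduce every dependence that the algorithm needs to a bilinear form whose nondegeneracy does not deteriorate with $p$. The second is that a sharp exponent leaves no room for losses from regularization or from estimating eigenfunctions. We therefore use a different regression step, and the operator norm in place of the Hilbert–Schmidt norm. The third is that a failure of strong faithfulness does not by itself defeat every estimator. For the lower bound, we couple a collider with a fork by taking adjoints of the edge operators.

Our work builds on the geometric study of faithfulness. Uhler et al. (2013) and Lin et al. (2014) measured the nearly unfaithful parameters of scalar models, and Boeken et al. (2024) proved qualitative typicality of faithfulness in nonparametric models. The idea of perturbing a worst-case instance is due to Spielman and Teng (2004). The number $\lceil 3d^2/4\rceil$ is twice a learning coefficient that Aoyagi and Watanabe (2005) computed for reduced rank regression. We show that it also governs DAG recovery.

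Optimal sample sizes are known for several scalar DAG classes with an assumed minimum signal (Gao et al., 2022; Wang et al., 2024). For functions, Lee and Li (2022) and Li and Tan (2026) developed methods based on causal ordering. Lundborg et al. (2022) developed residual-based tests, and showed that Gaussian conditional independence cannot be tested without restrictions. To our knowledge, earlier work gives neither the measure of the nearly unfaithful functional models nor a matching sample size for recovering them.

Section 2 sets up the model, and Section 3 studies the size of the PCO. Section 4 constructs the estimator, Section 5 gives the upper and lower bounds, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Randomly perturbed DAGs for functions

Let $\mathcal H$ be a separable Hilbert space of dimension $d\le\infty$. Fix $m\ge2$, $\gamma>1$, $\alpha>(\gamma+1)/2$ and $\kappa>1$, and let $0<\sigma\le1$ and $p\ge3$. When $d=\infty$, the positive constants $c,C$ depend only on $(m,\gamma,\alpha,\kappa)$. When $d<\infty$, they may also depend on $(d,\sigma)$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$.

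**Definition 1** A *base model* $\theta$ consists of a DAG $\mathsf G$ of maximum degree at most $m$, a bounded operator $A_{ji}$ for each edge $i\to j$, and error covariance operators
$$\Lambda_j=\sum_a\lambda_j^a\,\eta_j^a\otimes\eta_j^a,\qquad \kappa^{-1}a^{-\gamma}\le\lambda_j^a\le\kappa a^{-\gamma},$$
where each $\{\eta_j^a\}_a$ is an orthonormal basis of $\mathcal H$. Its *perturbation* is the model
$$X_j=\sum_{i\in\mathrm{pa}(j)}B_{ji}X_i+\epsilon_j,\qquad B_{ji}=A_{ji}+\sigma\Lambda_j^{1/2}W_{ji}\Lambda_i^{-1/2}.\tag{1}$$
Here the $\epsilon_j\sim N(0,\Lambda_j)$ are independent, $\langle\eta_j^a,W_{ji}\eta_i^b\rangle=(ab)^{-\alpha}\zeta_{ji}^{ab}$, and the $\zeta_{ji}^{ab}$ are independent and uniform on $[-1,1]$.

The array $\zeta$ is drawn once, and we then observe $n$ independent copies of $X$. We write $P_\theta$ for the joint law of $\zeta$ and the sample. The base model, including its eigenfunctions, is unknown. Since $2\alpha>\gamma+1$, the added term in (1) extends to a Hilbert–Schmidt operator. The case $d=1$, $A_{ji}=0$, $\Lambda_j=\sigma=1$ is the model of Uhler et al. (2013).

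Let $\Sigma_{\mathsf{TT}}$ be the covariance operator of $X_{\mathsf T}$ given $\zeta$, and let $\Lambda_{\mathsf T}=\mathrm{diag}(\Lambda_j:j\in\mathsf T)$. Put $\bar m=m+2$ if $d=\infty$, and $\bar m=2m^2+2$ otherwise.

**Definition 2** The perturbed model is *regular* if, whenever $|\mathsf T|\le\bar m$,
$$\Sigma_{\mathsf{TT}}=\Lambda_{\mathsf T}L_{\mathsf T}\quad\text{for an invertible }L_{\mathsf T}\text{ with }\|L_{\mathsf T}\|\le\kappa,\ \|L_{\mathsf T}^{-1}\|\le\kappa.$$
We denote this event by $\mathrm{Reg}$.

Regularity is a functional version of bounded sparse eigenvalues. It excludes near collinearity within small groups of curves. It imposes no minimum signal and no eigenvalue gaps, and it allows regression operators that are not compact. The next proposition gives two families of examples.

**Proposition 1** *(i) Suppose all $\Lambda_j$ equal a fixed $\Lambda$ with $\lambda^a\asymp a^{-\gamma}$, that $A_{ji}=a_{ji}I$ with $|a_{ji}|\le h$, and that no directed path has more than $h$ edges. Then every perturbation is regular, provided $\kappa$ exceeds a constant depending only on $(\Lambda,m,\alpha,h)$.*

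*(ii) On any DAG of maximum degree at most $m$, the model is regular if $\kappa\ge9/2$ and every edge satisfies $\|B_{ji}\|\le1/(4m)$ and $\|\Lambda_j^{-1}B_{ji}\Lambda_i\|\le1/(4m)$.*

We count only the errors that an estimator makes on regular models. The minimax risk and the minimax sample size are
$$\mathcal R_d(n,p)=\inf_{\hat{\mathsf E}}\sup_\theta P_\theta\{\hat{\mathsf E}\ne\mathrm{CPDAG}(\mathsf G),\ \mathrm{Reg}\},\qquad n_d^*(p)=\min\{n:\mathcal R_d(n,p)\le1/4\}.$$

## 3. Size of the two linear operators

In a *triple* $(i,j,\mathsf S)$, the nodes $i\ne j$ lie outside $\mathsf S$. Write $\Sigma_{ij|\mathsf S}$ for the CCO of $X_i$ and $X_j$ given $X_{\mathsf S}$. The PCO $R_{ij|\mathsf S}$ is defined by $\Sigma_{ij|\mathsf S}=\Sigma_{ii|\mathsf S}^{1/2}R_{ij|\mathsf S}\Sigma_{jj|\mathsf S}^{1/2}$. Its regularized version is
$$R^\delta_{ij|\mathsf S}=(\Sigma_{ii|\mathsf S}+\delta I)^{-1/2}\Sigma_{ij|\mathsf S}(\Sigma_{jj|\mathsf S}+\delta I)^{-1/2},$$
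so that $\|R^\delta_{ij|\mathsf S}\|\le\|R_{ij|\mathsf S}\|\le\|R_{ij|\mathsf S}\|_{\rm HS}$.

Let $t(m)$ be the smallest nonzero value of $\|\Sigma_{ij|\mathsf S}\|_{\rm HS}$ over $|\mathsf S|\le m$. The graph alone limits this quantity.

**Proposition 2** *Suppose a Gaussian linear structural equation model is faithful to $\mathsf G$, and $E\|X_i\|^2\le M_0$ for all $i$. If some node has $N\ge1$ ancestors, then $t(m)\le M_0N^{-1/2}$.*

Assumption 5 of Lee et al. (2024) implies $n^{1/2}t(m)\to\infty$, and hence $N=o(n)$. The same holds under the conditions of their Theorem 4. Indeed, their Assumption 6, as used in their Lemma 9, gives $\|R_{ij|\mathsf S}\|_{\rm HS}^2\le c_0^{1/2}\|\Sigma_{ij|\mathsf S}\|_{\rm HS}$ by the Cauchy–Schwarz inequality, while their Assumption 7 requires the nonzero PCOs to be of larger order than $n^{-1/8}$. On a directed path, neither theorem can therefore cover $p\ge n$.

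We need to control only the following triples.

**Definition 3** A triple $(i,j,\mathsf S)$ is *critical* if $i$ and $j$ are adjacent, or have a common child in $\mathsf S$.

These are the triples of adjacency-faithfulness, together with the collider half of orientation-faithfulness (Ramsey et al., 2006).

**Theorem 1** *Let $d=\infty$, let $\ell\ge1$ be an integer, and put $\delta=\ell^{-\gamma}$.*

*(i) For every base model and every critical triple with $|\mathsf S|\le m$,*
$$P_\theta\{\|R^\delta_{ij|\mathsf S}\|<c\sigma^2\ell^{1-2\alpha},\ \mathrm{Reg}\}\le2e^{-\ell}.$$

*(ii) For the graph $1\to2\leftarrow3$, with $A_{ji}=0$ and all $\Lambda_j=\mathrm{diag}(a^{-\gamma})$,*
$$P_\theta\{\|R_{13|2}\|_{\rm HS}\le C\sigma^2\ell^{1-2\alpha}\}\ge e^{-C\ell}.$$

Thus the regular parameters at which a critical PCO is smaller than $r$ have measure at most $C\exp\{-c(\sigma^2/r)^{1/(2\alpha-1)}\}$, and the power of $\sigma^2/r$ cannot be improved. In the scalar model of Uhler et al. (2013), a single edge already gives measure of order $r$.

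## 4. Estimation

### 4.1 Evaluation of conditional independence

Let $X^1,\ldots,X^n$ be the sample. Define $\mathbb X_{\mathsf S}f=(\langle X^k_{\mathsf S},f\rangle)_{k\le n}$, so that $\mathbb X_{\mathsf S}\mathbb X_{\mathsf S}^*$ is the $n\times n$ Gram matrix of the conditioning curves. This matrix is zero if $\mathsf S$ is empty. Let $\Pi_{\mathsf S}$ project onto its eigenvectors for the $n_0=\lceil n/2\rceil$ smallest eigenvalues, with ties broken by a fixed measurable rule. We set
$$\hat\Sigma_{ij|\mathsf S}=n_0^{-1}\mathbb X_i^*\Pi_{\mathsf S}\mathbb X_j,\qquad \hat R_{ij|\mathsf S}=(\hat\Sigma_{ii|\mathsf S}+\delta I)^{-1/2}\hat\Sigma_{ij|\mathsf S}(\hat\Sigma_{jj|\mathsf S}+\delta I)^{-1/2}.$$
We *accept* the triple if $\|\hat R_{ij|\mathsf S}\|<\rho$, and *reject* it otherwise.

The normalization is that of Lee et al. (2024). The statistic is a regularized canonical correlation (Fukumizu et al., 2007) between residuals from principal component regression. Its square is the largest eigenvalue of $K_i(K_i+\delta I)^{-1}K_j(K_j+\delta I)^{-1}$, where $K_i=n_0^{-1}\Pi_{\mathsf S}\mathbb X_i\mathbb X_i^*\Pi_{\mathsf S}$. It can therefore be computed from $n\times n$ matrices.

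**Proposition 3** *There is $C_*=C_*(m,\gamma,\kappa)$ with the following property. Fix a regular model and a triple with $|\mathsf S|\le\bar m-2$. Let $1\le\ell\le x\le n$, $\delta=\ell^{-\gamma}$, and suppose $\varepsilon=C_*(x/n)^{1/2}\le1/2$. Then, with probability at least $1-2e^{-x}$,*
$$\tfrac23(\|R^\delta_{ij|\mathsf S}\|-\varepsilon)\le\|\hat R_{ij|\mathsf S}\|\le2(\|R^\delta_{ij|\mathsf S}\|+\varepsilon).$$
*On this event, the threshold $\rho=3\varepsilon$ accepts the triple if $\Sigma_{ij|\mathsf S}=0$, and rejects it if $\|R^\delta_{ij|\mathsf S}\|\ge6\varepsilon$.*

### 4.2 Search algorithm

The search takes candidate sets $\mathsf N(j)\subseteq\mathsf V\setminus\{j\}$ as input. Unless stated otherwise, $\mathsf N(j)=\mathsf V\setminus\{j\}$.

**Algorithm 1**

1. For each pair $\{i,j\}$, examine all triples $(i,j,\mathsf S)$ with $|\mathsf S|\le m$ and with $\mathsf S\subseteq\mathsf N(i)$ or $\mathsf S\subseteq\mathsf N(j)$. Let $\mathcal S_{ij}$ collect the accepted sets.
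2. Join $i$ and $j$ if and only if $\mathcal S_{ij}$ is empty.
3. Orient an unshielded path $i-k-j$ as a collider if and only if no member of $\mathcal S_{ij}$ contains $k$.
4. Complete the orientation by the rules of Meek (1995), and output the result $\hat{\mathsf E}$.

At most $p^{m+2}$ triples are examined. Step 3 is the orientation rule of the SGS algorithm (Spirtes et al., 2000). Unlike the usual PC rule, it cannot be misled by a false acceptance at a noncritical triple.

**Proposition 4** *Suppose $\mathrm{pa}(j)\subseteq\mathsf N(j)$ for all $j$. If all examined triples with $\Sigma_{ij|\mathsf S}=0$ are accepted, and all examined critical triples are rejected, then $\hat{\mathsf E}=\mathrm{CPDAG}(\mathsf G)$.*

## 5. Minimax theory

### 5.1 Optimal sample size for random functions

We first give a recovery guarantee that makes no faithfulness assumption.

**Theorem 2** *Let $d=\infty$ and let $\ell\ge1$ be an integer. Run Algorithm 1 with $\delta=\ell^{-\gamma}$ and $\rho=3C_*(\ell/n)^{1/2}$. If $n\ge C\sigma^{-4}\ell^{4\alpha-1}$, then*
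$$\sup_\theta P_\theta\{\hat{\mathsf E}\ne\mathrm{CPDAG}(\mathsf G),\ \mathrm{Reg}\}\le4p^{m+2}e^{-\ell}.$$

The choice $\ell=\lceil(m+3)\log p\rceil$ makes this probability at most $4/p$, and uses neither $\alpha$ nor $\sigma$. The next theorem shows that the resulting sample size is optimal.

**Theorem 3** *Let $d=\infty$ and $\kappa\ge\kappa_0(m,\gamma,\alpha)$.*

*(i) Lower bound: For all $n$, $p$ and $\sigma$,*
$$\mathcal R_\infty(n,p)\ge1-\exp\Big[-cp\exp\{-C(n\sigma^4)^{1/(4\alpha-1)}\}\Big].$$

*(ii) Optimal sample size: For $p\ge C$, uniformly in $0<\sigma\le1$,*
$$c\,\sigma^{-4}(\log p)^{4\alpha-1}\le n_\infty^*(p)\le C\,\sigma^{-4}(\log p)^{4\alpha-1}.$$

The lower bound holds even if the estimator is told the skeleton, the error covariances, and that all $A_{ji}=0$. The models in its proof are regular for every $\zeta$, are almost surely faithful, and have Hilbert–Schmidt regression operators between disjoint sets of nodes.

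The exponent has a simple interpretation. Among order $p$ disjoint unshielded paths, the weakest carries an orientation signal of size $\sigma^2(\log p)^{1-2\alpha}$. Making every orientation correctly costs $\log p$ divided by the square of this signal.

### 5.2 Comparison with random vectors

**Theorem 4** *Let $d<\infty$, $\kappa\ge\kappa_0(m,\gamma,\alpha,d)$, and $\omega_d=\lceil3d^2/4\rceil$. Then*
$$c\,p^{2/\omega_d}\le n_d^*(p)\le C\,p^{2/\omega_d}(\log p)^{1+2/\omega_d}.$$

In finite dimension, near cancellations are too frequent for our union bound over $p^{m+2}$ triples to be sharp. We therefore screen first, following the superset tests of Bresler et al. (2013) and Misra et al. (2020). Call $\mathsf A\subseteq\mathsf V\setminus\{j\}$ *sufficient for $j$* if $|\mathsf A|\le m^2$ and every triple $(i,j,\mathsf S)$ with $\mathsf S\supseteq\mathsf A$ and $|\mathsf S|\le2m^2$ is accepted. The upper bound is attained by Algorithm 1 when $\mathsf N(j)$ is a smallest sufficient set, or the empty set if none exists.

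## 6. Discussions

Theorems 3 and 4 show that infinite dimension can help. For a functional dependence to be nearly cancelled, many independent coefficients must be nearly cancelled at once. A node of fixed dimension has only finitely many coefficients, so near cancellation has a probability that is only polynomially small.

Our guarantees are uniform over base models, but hold in probability over the perturbation. They also use regularity in place of Assumptions 3, 4 and 6 of Lee et al. (2024). They therefore complement the uniform consistency theorems of that paper, and do not contain them.

The exponent $4\alpha-1$ belongs to the weights $(ab)^{-\alpha}$. We have not determined the optimal dependence on a growing degree $m$, the effect of discrete observation of the curves, or the logarithmic factor in Theorem 4.

## Appendix A. Proofs

Section A.1 collects the supporting results. Sections A.2 to A.4 prove the theorems, and Section A.5 proves the propositions.

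### A.1 Supporting theoretical results

We express node $j$ in the basis $\{\eta_j^a\}$, so that $\Lambda_j$ is diagonal. Let $e^a$ be the coordinate vectors and $P_\ell$ the projection onto the first $\ell$ of them. On the range of $\Lambda_{\mathsf T}^{1/2}$, put $\|f\|_\Lambda=\|\Lambda_{\mathsf T}^{-1/2}f\|$.

**Lemma 1** *Suppose the model is regular and $|\mathsf T|\le\bar m$.*

*(i) We have $\Sigma_{\mathsf{TT}}=\Lambda_{\mathsf T}^{1/2}\Gamma_{\mathsf{TT}}\Lambda_{\mathsf T}^{1/2}$, where $\Gamma_{\mathsf{TT}}$ and $\Theta^{\mathsf T}=\Gamma_{\mathsf{TT}}^{-1}$ have norm at most $\kappa$ with respect to both $\|\cdot\|$ and $\|\cdot\|_\Lambda$.*

*(ii) If $\mathsf T$ is the disjoint union of $\mathsf S$ and $\mathsf J$, then $X_{\mathsf J}=M^*X_{\mathsf S}+Y$, where $\|M\|\le\kappa^2$ and $Y$ is independent of $X_{\mathsf S}$. The covariance of $Y$ is $\Sigma_{\mathsf{JJ}|\mathsf S}=\Lambda_{\mathsf J}^{1/2}\Gamma_{\mathsf{JJ}|\mathsf S}\Lambda_{\mathsf J}^{1/2}$, where $\Gamma_{\mathsf{JJ}|\mathsf S}=\Gamma_{\mathsf{JJ}}-\Gamma_{\mathsf{JS}}\Gamma_{\mathsf{SS}}^{-1}\Gamma_{\mathsf{SJ}}$.*

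*(iii) Each $\tilde B_{ji}=\Lambda_j^{-1/2}B_{ji}\Lambda_i^{1/2}$ has norm at most $\kappa^2$ with respect to both norms.*

*(iv) If $\mathsf T=\mathsf S\cup\{i,j\}$, then*
$$\Theta^{\mathsf T}_{ij}=-\Theta_{ii}^{\mathsf S\cup\{i\}}\,\Gamma_{ij|\mathsf S}\,\Theta_{jj}^{\mathsf T}.\tag{2}$$
*Moreover, for an integer $\ell\le d$ and $\delta=\ell^{-\gamma}$, we have $\|P_\ell\Theta^{\mathsf T}_{ij}P_\ell\|\le2\kappa^3\|R^\delta_{ij|\mathsf S}\|$.*

**Proof of Lemma 1:** Taking adjoints in Definition 2 gives $\Sigma_{\mathsf{TT}}=L_{\mathsf T}^*\Lambda_{\mathsf T}$. Hence $\kappa^{-2}\Lambda_{\mathsf T}^2\le\Sigma_{\mathsf{TT}}^2\le\kappa^2\Lambda_{\mathsf T}^2$. The square root is operator monotone, so $\kappa^{-1}\Lambda_{\mathsf T}\le\Sigma_{\mathsf{TT}}\le\kappa\Lambda_{\mathsf T}$. This gives the factorization in (i), with $\kappa^{-1}I\le\Gamma_{\mathsf{TT}}\le\kappa I$. Cancelling $\Lambda_{\mathsf T}^{1/2}$ on the left gives
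$$\Gamma_{\mathsf{TT}}\Lambda_{\mathsf T}^{1/2}=\Lambda_{\mathsf T}^{1/2}L_{\mathsf T},\qquad\Theta^{\mathsf T}\Lambda_{\mathsf T}^{1/2}=\Lambda_{\mathsf T}^{1/2}L_{\mathsf T}^{-1},$$
which are the bounds for $\|\cdot\|_\Lambda$.

For (ii), let $M=L_{\mathsf S}^{-1}(L_{\mathsf T})_{\mathsf{SJ}}$. Then $\|M\|\le\kappa^2$ and $\Sigma_{\mathsf{SS}}M=\Sigma_{\mathsf{SJ}}$, so the Gaussian residual $Y$ is independent of $X_{\mathsf S}$. The same equation gives $\Lambda_{\mathsf S}^{1/2}M=\Gamma_{\mathsf{SS}}^{-1}\Gamma_{\mathsf{SJ}}\Lambda_{\mathsf J}^{1/2}$. Substituting this into $\Sigma_{\mathsf{JJ}}-\Sigma_{\mathsf{JS}}M$ gives the covariance of $Y$.

For (iii), let $\mathsf S=\mathrm{pa}(j)$. The equation $\Sigma_{j\mathsf S}=B_{j\mathsf S}\Sigma_{\mathsf{SS}}$ gives $\tilde B_{j\mathsf S}=\Gamma_{j\mathsf S}\Theta^{\mathsf S}$, and (i) applies.

For (iv), let $\mathsf J=\{i,j\}$. Block inversion gives $\Gamma_{\mathsf{JJ}|\mathsf S}\Theta^{\mathsf T}_{\mathsf{JJ}}=I$ and $\Gamma_{ii|\mathsf S}^{-1}=\Theta_{ii}^{\mathsf S\cup\{i\}}$. The $(i,j)$ block of the first identity yields (2). Now let $f,g$ be unit vectors in the range of $P_\ell$. Since $\|f\|_\Lambda^2\le\kappa\ell^\gamma$, part (i) allows us to write
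$$\Theta_{ii}^{\mathsf S\cup\{i\}}f=\Lambda_i^{1/2}\phi,\qquad\|\Lambda_i^{1/2}\phi\|^2\le\kappa^2,\qquad\|\phi\|^2\le\kappa^3\ell^\gamma.$$
As $\Sigma_{ii|\mathsf S}\le\kappa\Lambda_i$, we get $\langle\phi,(\Sigma_{ii|\mathsf S}+\delta I)\phi\rangle\le2\kappa^3$. The same holds at node $j$ for the vector $\psi$ defined by $\Theta^{\mathsf T}_{jj}g=\Lambda_j^{1/2}\psi$. By (2),
$$|\langle f,\Theta^{\mathsf T}_{ij}g\rangle|=|\langle\phi,\Sigma_{ij|\mathsf S}\psi\rangle|\le2\kappa^3\|R^\delta_{ij|\mathsf S}\|.\qquad\square$$

In proving upper bounds, we may assume that some perturbation of the base model is regular, as otherwise there is nothing to prove. By Lemma 1(iii), the operators
$$\tilde B_{ji}=\Lambda_j^{-1/2}A_{ji}\Lambda_i^{1/2}+\sigma W_{ji}$$
are then bounded for every $\zeta$. The block operator $\tilde B$ is nilpotent, so $F=I-\tilde B$ is invertible. For every $\zeta$, we have $\Sigma_{\mathsf{VV}}=\Lambda_{\mathsf V}^{1/2}\Gamma\Lambda_{\mathsf V}^{1/2}$ with $\Gamma=(F^*F)^{-1}$.

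Let $F_j$ and $I_j$ be the $j$th block columns of $F$ and of the identity. Then $F_j=I_j-\sum_{v\in\mathrm{ch}(j)}I_v\tilde B_{vj}$ depends only on the edges leaving $j$.

**Lemma 2** *Let $\mathsf U=\mathsf V\setminus\mathsf T$, and let $Q$ project onto the orthogonal complement of the range of $F_{\mathsf U}$. Then $Q$ depends only on the edges leaving nodes of $\mathsf U$. For $i,j,k\in\mathsf T$,*
$$\Theta^{\mathsf T}_{ji}=F_j^*QF_i,\qquad Q_{kk}\ge\Gamma_{kk}^{-1}.$$
*In particular, $Q_{kk}\ge\kappa^{-1}I$ on $\mathrm{Reg}$.*

**Proof of Lemma 2:** We have $Q=I-F_{\mathsf U}(F_{\mathsf U}^*F_{\mathsf U})^{-1}F_{\mathsf U}^*$. The identity is the Schur complement formula for $\Gamma_{\mathsf{TT}}^{-1}$ in terms of $\Gamma^{-1}=F^*F$.

Next, let $D=(F^*)^{-1}I_k$. Since $k\notin\mathsf U$, we have $F_{\mathsf U}^*D=0$, and so $Q\ge D(D^*D)^{-1}D^*$. Here $D^*D=\Gamma_{kk}$, and the $k$th block of $D$ is the identity by acyclicity. Taking the $(k,k)$ block proves the inequality. $\square$

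The next lemma measures how often an edge is weak.

**Lemma 3** *Let $W^{ab}=(ab)^{-\alpha}\zeta^{ab}$ for $a,b\ge1$, with independent $\zeta^{ab}$ uniform on $[-1,1]$. For every real $\ell\ge1$,*
$$P(\|WW^*\|_{\rm HS}\le C\ell^{1-2\alpha})\ge e^{-C\ell}.$$

**Proof of Lemma 3:** Put $\beta=1/(4\alpha)$ and $w_{ab}=ab\min(a,b)^\beta$. Let $\mathcal E$ be the event that $|\zeta^{ab}|\le(w_{ab}/\ell)^\alpha$ for all $a,b$. Since $\sum_{b\ge1}\log_+(y/b)\le y$,
$$-\log P(\mathcal E)=\alpha\sum_{a,b}\log_+(\ell/w_{ab})\le2\alpha\ell\sum_aa^{-1-\beta}\le C\ell.$$
Given $\mathcal E$, the entries of $W$ are independent and symmetric, and
$$|W^{ab}|\le v_{ab}=\max\{ab,\ \ell\min(a,b)^{-\beta}\}^{-\alpha}.$$
Comparison with an integral gives
$$\sum_bv_{ab}^2\le\frac1a\int_0^\infty\max(t,\ell a^{-\beta})^{-2\alpha}\,dt=C\ell^{1-2\alpha}a^{-1/2-\beta}.$$
In the expansion $\|WW^*\|_{\rm HS}^2=\sum W^{ab}W^{a'b}W^{a'b'}W^{ab'}$, a term has conditional mean zero unless $a=a'$ or $b=b'$. As $v_{ab}=v_{ba}$,
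$$E(\|WW^*\|_{\rm HS}^2\mid\mathcal E)\le2\sum_a\Big(\sum_bv_{ab}^2\Big)^2\le C\ell^{2-4\alpha}.$$
Markov's inequality completes the proof. $\square$

The finite-dimensional counterpart of Theorem 1(i) is as follows.

**Lemma 4** *Let $d<\infty$, and let $(i,j,\mathsf S)$ be critical, with $\mathsf T=\mathsf S\cup\{i,j\}$ of size at most $\bar m$. For $0<r\le1$,*
$$P_\theta(\|\Theta^{\mathsf T}_{ji}\|\le r,\ \mathrm{Reg})\le Cr^{\omega_d}\log(e/r).$$

**Proof of Lemma 4:** Let $\mathsf C_j=\{j\}\cup\mathrm{ch}(j)$, and let $\bar F_j$ consist of the blocks of $F_j$ indexed by $\mathsf C_j$. By Lemma 2, $\Theta^{\mathsf T}_{ji}=\bar F_j^*\bar Q\bar F_i$, where $\bar Q=Q_{\mathsf C_j\mathsf C_i}$. Criticality provides a node $k\in\mathsf T\cap\mathsf C_i\cap\mathsf C_j$, so $Q_{kk}$ is a submatrix of $\bar Q$. On $\mathrm{Reg}$, the $d$th largest singular value of $\bar Q$ is therefore at least $1/\kappa$. Condition on the edges leaving nodes of $\mathsf U$, and suppose this bound holds.

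The matrices $\bar F_i$ and $\bar F_j$ are independent. Each has one identity block, and its remaining entries have a bounded joint density. To randomize the identity blocks, take auxiliary independent matrices $N_i,N_j$, uniform on $\{N:\|N-I\|\le1/2\}$. Put $Z_i=\bar F_iN_i$ and $Z_j=\bar F_jN_j$. The map $(N,B)\mapsto(N,-BN)$ is injective for such $N$, and its Jacobian is a power of $|\det N|\ge2^{-d}$. Thus $(Z_i,Z_j)$ has density at most $C$.

On the event in the lemma, Lemma 1(iii) gives $\|Z_i\|,\|Z_j\|\le C$, and also $\|Z_j^*\bar QZ_i\|_{\rm HS}\le Cr$. The standard Gaussian density is bounded below on bounded sets. With independent standard Gaussian matrices $G_i,G_j$, the probability is therefore at most
$$C\,E\exp\{-\|G_j^*\bar QG_i\|_{\rm HS}^2/(2r^2)\}=C\,E\det(I+r^{-2}G_j^*\bar Q\bar Q^*G_j)^{-d/2}.$$
Since $\bar Q\bar Q^*$ dominates $\kappa^{-2}$ times a projection of rank $d$, this is at most $C\,E\prod_a\min(1,r/s_a)^d$. Here $s_1\ge\cdots\ge s_d$ are the singular values of a $d\times d$ standard Gaussian matrix. Their density is proportional to $\prod_{a<b}(s_a^2-s_b^2)\prod_ae^{-s_a^2/2}$ (Muirhead, 1982, Section 3.2). Using $s_a^2-s_b^2\le s_a^2$, we obtain the bound
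$$C\prod_{h=0}^{d-1}\int_0^\infty s^{2h}\min(1,r/s)^de^{-s^2/2}\,ds.$$
The $h$th integral is at most $Cr^{\min(2h+1,d)}$, with an extra factor $\log(e/r)$ only if $2h+1=d$. Finally, $\sum_{h=0}^{d-1}\min(2h+1,d)=\omega_d$. $\square$

For the lower bounds, write $\mathcal A(P,P')=\int\min(dP,dP')$. Let $\mathsf G_0$ be the collider $1\to2\leftarrow3$, and let $\mathsf G_1$ be the fork $1\leftarrow2\to3$.

**Lemma 5** *(i) For $h=0,1$, take a prior on base models with graph $\mathsf G_h$, all of whose perturbations are regular. Let $\bar P_h$ be the resulting marginal law of the $n$ observations. Then*
$$\mathcal R_d(n,p)\ge1-\exp\{-\lfloor p/3\rfloor\mathcal A(\bar P_0,\bar P_1)/2\}.$$

*(ii) Let $P_0,P_1$ be laws of centered Gaussian sequences, finite or infinite, whose covariance operators $\Gamma_0,\Gamma_1$ have spectra in a fixed compact subset of $(0,\infty)$. Then*
$$\mathcal A(P_0^n,P_1^n)\ge\tfrac12\exp(-Cn\|\Gamma_0-\Gamma_1\|_{\rm HS}^2).$$

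**Proof of Lemma 5:** For (i), form $\lfloor p/3\rfloor$ disjoint groups of three nodes, and leave the other nodes isolated. Independently for each group, draw a fair label $h$ and then a base model from the corresponding prior. The whole model is regular, because its covariance is block diagonal, and its CPDAG determines all the labels. The posterior distribution of the labels is a product measure. The best probability of finding all of them is therefore $\{1-\mathcal A(\bar P_0,\bar P_1)/2\}^{\lfloor p/3\rfloor}$.

For (ii), the Kullback–Leibler divergence in finite dimension is $\frac12\sum_a(\mu_a-1-\log\mu_a)$, where the $\mu_a$ are the eigenvalues of $\Gamma_1^{-1/2}\Gamma_0\Gamma_1^{-1/2}$. It is at most $C\|\Gamma_0-\Gamma_1\|_{\rm HS}^2$, with $C$ independent of the dimension. The divergence between infinite sequences is the limit of those between their finite marginals, so the bound extends. Now use the Bretagnolle–Huber inequality $\mathcal A(P,P')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). $\square$

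### A.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1:** The unit ball of $\mathbb R^\ell$ has volume at most $(2\pi e/\ell)^{\ell/2}$. Suppose $z\in\mathbb R^\ell$ has independent coordinates, uniform on intervals of half-length at least $s$. Then, for every $z_0$,
$$P(\|z-z_0\|\le s\ell^{1/2}/6)\le\{(2\pi e)^{1/2}/12\}^\ell\le e^{-\ell}.\tag{3}$$

For (i), put $\mathsf T=\mathsf S\cup\{i,j\}$. After exchanging $i$ and $j$ if necessary, there is $k\in\mathsf T$ with $i\to k$, and with either $k=j$ or $j\to k$. With $Q$ as in Lemma 2, define
$$q=QI_ke^1,\qquad u=P_\ell F_j^*q,\qquad H=P_\ell\Theta^{\mathsf T}_{ji}P_\ell.$$
Write $q_v$ for the block of $q$ at node $v$, and $q_v^a$ for its coordinates. Then $\|q\|\le1$, and $q_k^1\ge1/\kappa$ on $\mathrm{Reg}$. For $b\le\ell$,
$$u_b=q_j^b-\sum_{v\in\mathrm{ch}(j)}\langle\tilde B_{vj}e^b,q_v\rangle.\tag{4}$$

*Step 1: a deterministic alternative.* Let $w=\max\{a^{-\alpha}|q_v^a|:v\in\mathrm{ch}(j),\,a\ge1\}$, with $w=0$ if $j$ has no children. We claim that, for a constant $0<c_1\le1/\kappa$, every regular model satisfies
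$$w\ge c_1\quad\text{or}\quad u_1\ge1/(2\kappa).\tag{5}$$
If $k\ne j$, then $w\ge q_k^1\ge1/\kappa$. Suppose that $k=j$. By Lemma 1(iii),
$$\sum_aa^\gamma\langle e^a,\tilde B_{vj}e^1\rangle^2\le\kappa\|\tilde B_{vj}e^1\|_\Lambda^2\le\kappa^6.$$
For every integer $a_0\ge1$, the Cauchy–Schwarz inequality then gives
$$|\langle\tilde B_{vj}e^1,q_v\rangle|\le\kappa^3\Big\{\sum_aa^{-\gamma}(q_v^a)^2\Big\}^{1/2}\le\kappa^3(a_0^{2\alpha+1}w^2+a_0^{-\gamma})^{1/2}.$$
Choose $a_0$ large and then $c_1$ small, so that the right-hand side is at most $1/(2m\kappa)$ whenever $w<c_1$. As $q_j^1\ge1/\kappa$, equation (4) proves (5).

*Step 2: the edges leaving $j$.* The vector $q$ depends only on the edges leaving nodes of $\mathsf U$. Condition on those edges. If $w\ge c_1$, choose the first pair $(v,a)$ that attains $w$, and condition further on all coefficients except $\zeta_{vj}^{ab}$, $b\le\ell$. By (4), the $u_b$ are now independent and uniform, with half-lengths $\sigma wb^{-\alpha}\ge c_1\sigma\ell^{-\alpha}$. Thus (3) applies. If $w<c_1$, then $\|u\|\ge1/(2\kappa)$ on $\mathrm{Reg}$ by (5). Since $\sigma\ell^{1/2-\alpha}\le1$, the two cases give
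$$P_\theta(\|u\|<c_1\sigma\ell^{1/2-\alpha}/6,\ \mathrm{Reg})\le e^{-\ell}.\tag{6}$$

*Step 3: the edge $i\to k$.* Let $z=(\sigma b^{-\alpha}\zeta_{ki}^{1b})_{b\le\ell}$. Neither $Q$ nor $F_j$ depends on $z$. By Lemma 2, $H=H_0-uz^*$, where $H_0$ and $u$ do not depend on $z$. When $u\ne0$,
$$\|H\|\ge\frac{\|H^*u\|}{\|u\|}=\|u\|\,\Big\|z-\frac{H_0^*u}{\|u\|^2}\Big\|.$$
By (3), the last factor exceeds $\sigma\ell^{1/2-\alpha}/6$, except with conditional probability $e^{-\ell}$. Together with (6), this gives
$$P_\theta(\|H\|<c_1\sigma^2\ell^{1-2\alpha}/36,\ \mathrm{Reg})\le2e^{-\ell}.$$
Lemma 1(iv) now proves (i).

For (ii), Proposition 1(i) shows that all the perturbations are regular, after enlarging $\kappa$ if necessary. We have $\Theta^{\mathsf V}_{13}=\sigma^2W_{21}^*W_{23}$. Also, $\Lambda_i\le\kappa\Sigma_{ii|2}$ for $i=1,3$, so $\Sigma_{ii|2}^{-1/2}\Lambda_i^{1/2}$ has norm at most $\kappa^{1/2}$. By (2),
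$$\|R_{13|2}\|_{\rm HS}^2\le C\sigma^4\|W_{21}^*W_{23}\|_{\rm HS}^2\le C\sigma^4\|W_{21}W_{21}^*\|_{\rm HS}\|W_{23}W_{23}^*\|_{\rm HS}.$$
Applying Lemma 3 to the two independent edges proves (ii). $\square$

**Proof of Theorem 2:** Use Proposition 3 with $x=\ell$. If $n\ge C\sigma^{-4}\ell^{4\alpha-1}$ with $C$ large, then $\ell\le n$ and $\varepsilon\le1/2$, and $6\varepsilon$ is at most the bound $c\sigma^2\ell^{1-2\alpha}$ of Theorem 1(i). Apply Theorem 1(i) to every examined critical triple. Apply Proposition 3, conditionally on $\zeta$, to every examined triple. Outside an event of probability $4p^{m+2}e^{-\ell}$, regularity then implies the hypotheses of Proposition 4. $\square$

### A.3 Proof of Theorem 3

On both $\mathsf G_0$ and $\mathsf G_1$, take $A_{ji}=0$ and $\Lambda_j=\mathrm{diag}(a^{-\gamma})$ in a common basis. By Proposition 1(i), all perturbations are regular when $\kappa\ge\kappa_0$.

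The weights $(ab)^{-\alpha}$ are symmetric, so $W_{ji}$ and its adjoint have the same law. We couple the two models by giving the collider the operators $W_{21},W_{23}$, and the fork the operators $W_{12}=W_{21}^*$ and $W_{32}=W_{23}^*$.

Let $W$ be the $3\times3$ block operator of the collider, and put $F=I-\sigma W$. The standardized scores $(\lambda_j^a)^{-1/2}\langle X_j,\eta_j^a\rangle$ have covariance $\Gamma_0=(F^*F)^{-1}$ under the collider, and $\Gamma_1=(FF^*)^{-1}$ under the fork. The terms that are linear in $W$ cancel:
$$\Gamma_0^{-1}-\Gamma_1^{-1}=\sigma^2(W^*W-WW^*).$$
Both covariances have spectra in $[\kappa^{-1},\kappa]$, and $\|W^*W\|_{\rm HS}=\|WW^*\|_{\rm HS}$. Hence
$$\|\Gamma_0-\Gamma_1\|_{\rm HS}\le2\kappa^2\sigma^2\big(\|W_{21}W_{21}^*\|_{\rm HS}+\|W_{23}W_{23}^*\|_{\rm HS}\big).$$
By Lemma 3, the right-hand side is at most $C\sigma^2\ell^{1-2\alpha}$ with probability at least $e^{-C\ell}$. The function $\mathcal A$ is jointly concave, so Lemma 5(ii) gives
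$$\mathcal A(\bar P_0,\bar P_1)\ge\tfrac12\exp(-C\ell-Cn\sigma^4\ell^{2-4\alpha}).$$
With $\ell=\max\{1,(n\sigma^4)^{1/(4\alpha-1)}\}$, this is at least $c\exp\{-C(n\sigma^4)^{1/(4\alpha-1)}\}$. Lemma 5(i) proves (i).

If the risk is at most $1/4$, then (i) implies $C(n\sigma^4)^{1/(4\alpha-1)}\ge\log p-C$. This is the lower bound in (ii). The upper bound follows from Theorem 2 with $\ell=\lceil\log(16p^{m+2})\rceil$. $\square$

We also verify the two remaining properties claimed after Theorem 3. In these three-node graphs, every d-connected triple is critical, except for $(1,3,\emptyset)$ in the fork. The critical triples are almost surely dependent, by Theorem 1(i) with $\ell\to\infty$. In the fork, $\Gamma_{13}=\sigma^2W_{21}^*W_{23}$ is almost surely nonzero. The models are thus almost surely faithful. Moreover, $L_{\mathsf T}-I$ is Hilbert–Schmidt by (7) below, so the regression operators $L_{\mathsf S}^{-1}(L_{\mathsf T})_{\mathsf{SJ}}$ are Hilbert–Schmidt as well.

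### A.4 Proof of Theorem 4

*Upper bound.* Let $\mathrm{mb}(j)$ consist of the neighbors of $j$ and the other parents of its children, so that $|\mathrm{mb}(j)|\le m^2$. If $v\notin\mathrm{mb}(j)\cup\{j\}$, then $F_v$ and $F_j$ have no nonzero block in common, and $F_v^*F_j=0$. By Lemma 2,
$$\Theta^{\mathsf T}_{ji}=F_j^*F_i\qquad\text{whenever }\mathsf T\supseteq\mathrm{mb}(j)\cup\{i,j\}.$$
This operator does not depend on $\mathsf T$, and it vanishes if $i\notin\mathrm{mb}(j)$.

Call a critical triple *local* if $\mathsf S\subseteq\mathrm{mb}(i)$ or $\mathsf S\subseteq\mathrm{mb}(j)$. Criticality implies $i\in\mathrm{mb}(j)$, so there are at most $Cp$ local triples. Let $r=c(p\log p)^{-1/\omega_d}$ with $c$ small. By Lemma 4, the probability that the model is regular and some local triple has $\|\Theta^{\mathsf T}_{ji}\|\le r$ is at most $1/8$.

Apply Proposition 3 to all triples with $|\mathsf S|\le2m^2$, taking $\ell=d$, $x=\max\{d,\log(16p^{\bar m})\}$ and $\rho=3\varepsilon$. The total failure probability is at most $1/8$. Let $n\ge Cx/r^2$, and work on $\mathrm{Reg}$ outside the two exceptional events. By Lemma 1(iv), such a triple is accepted if $\Theta^{\mathsf T}_{ji}=0$, and is rejected if $\|\Theta^{\mathsf T}_{ji}\|>r$.

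It follows that $\mathrm{mb}(j)$ is sufficient for $j$. Suppose a set $\mathsf A$ of size at most $m^2$ omits some $i\in\mathrm{mb}(j)$. Take $\mathsf S=(\mathsf A\cup\mathrm{mb}(j))\setminus\{i\}$. The operator $\Theta^{\mathsf T}_{ji}$ equals that of the local triple $(i,j,\mathrm{mb}(j)\setminus\{i\})$. Thus $(i,j,\mathsf S)$ is rejected, and $\mathsf A$ is not sufficient.

We conclude that $\mathsf N(j)=\mathrm{mb}(j)$ for all $j$. Every critical triple examined by Algorithm 1 is then local, and Proposition 4 applies. Since $x/r^2\le Cp^{2/\omega_d}(\log p)^{1+2/\omega_d}$, the upper bound follows.

*Lower bound.* On both $\mathsf G_0$ and $\mathsf G_1$, take $A_{ji}=0$. Draw the three $\Lambda_j$ independently and uniformly from a small ball of symmetric matrices around $\Lambda^0=\mathrm{diag}(a^{-\gamma})$. By compactness, all perturbations are regular for $\kappa\ge\kappa_0$. Given the $\Lambda_j$, each edge matrix is uniform on a parallelepiped that lies between two fixed balls centered at zero. The three error covariances and the two edge matrices therefore have a joint density bounded below near $(\Lambda^0,\Lambda^0,\Lambda^0,0,0)$.

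Under either graph, change the parameters to
$$\varphi=(\Sigma_{11},\Sigma_{22},\Sigma_{33},U,V),\qquad U=\Sigma_{12}\Sigma_{22}^{-1/2},\quad V=\Sigma_{22}^{-1/2}\Sigma_{23}.$$
The remaining block is $\Sigma_{13}=0$ for the collider, and $\Sigma_{13}=UV$ for the fork. The change of parameters is smooth. It has a smooth inverse, obtained by regressing each node on its parents. Under both priors, $\varphi$ thus has density at least $c$ on a common neighborhood of $(\Lambda^0,\Lambda^0,\Lambda^0,0,0)$. By Lemma 5(ii), applied to the covariance matrices,
$$\mathcal A(\bar P_0,\bar P_1)\ge c\,\mathrm{vol}\{(U,V):\|U\|,\|V\|\le c,\ \|UV\|\le n^{-1/2}\}.$$

To bound this volume, let $h=\lfloor d/2\rfloor$ and $s=n^{-1/2}$. Partition $U$ into blocks with $U_{11}$ of size $h\times h$. Partition $V$ into its first $h$ rows $V_1$ and its other rows $V_2$. Empty blocks are omitted when $d=1$. Consider the set where $\|U_{11}-I\|\le1/2$, where $U_{12},U_{21},V_2$ have norm at most one, and where
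$$\|U_{22}-U_{21}U_{11}^{-1}U_{12}\|\le s,\qquad\|V_1+U_{11}^{-1}U_{12}V_2\|\le s.$$
This set is bounded, $\|UV\|\le Cs$ holds on it, and its volume is $cs^{(d-h)^2+hd}=cs^{\omega_d}$. Scaling it by a small constant gives $\mathcal A(\bar P_0,\bar P_1)\ge cn^{-\omega_d/2}$. By Lemma 5(i), a risk of at most $1/4$ requires $n\ge cp^{2/\omega_d}$. $\square$

### A.5 Proofs of the propositions

**Proof of Proposition 1:** Let $B$ be the block operator of the edges, and put $B'=\Lambda_{\mathsf V}^{-1}B\Lambda_{\mathsf V}$. When $B'$ is bounded,
$$\Sigma_{\mathsf{VV}}=(I-B)^{-1}\Lambda_{\mathsf V}(I-B^*)^{-1}=\Lambda_{\mathsf V}L,\qquad L=(I-B')^{-1}(I-B^*)^{-1},\tag{7}$$
and $L_{\mathsf T}$ is the $\mathsf T\times\mathsf T$ block of $L$.

In (ii), each block row and block column has at most $m$ nonzero entries, so $\|B\|,\|B'\|\le1/4$. Then $\|L_{\mathsf T}-I\|\le(4/3)^2-1=7/9$, which proves the claim.

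In (i), both $B_{ji}$ and $B'_{ji}$ equal $a_{ji}I$ plus a Hilbert–Schmidt operator, because $2\alpha>\gamma+1$. Thus $L_{\mathsf T}$ is a compact perturbation of $\Gamma^0_{\mathsf{TT}}\otimes I$, where $\Gamma^0$ is the positive definite covariance matrix of the scalar model with coefficients $a_{ji}$ and unit error variances. The operator $L_{\mathsf T}$ is injective because $\Sigma_{\mathsf{TT}}$ is. It is therefore invertible by the Fredholm alternative.

Moreover, $L_{\mathsf T}$ depends only on the subgraph formed by $\mathsf T$ and its ancestors, and there are finitely many such subgraphs up to relabeling. For each of them, the parameters $(a_{ji},\sigma\zeta_{ji}^{ab})$ lie in a compact product of intervals. By dominated convergence, $L_{\mathsf T}$ is norm continuous on this set. Hence $\|L_{\mathsf T}\|$ and $\|L_{\mathsf T}^{-1}\|$ are uniformly bounded. $\square$

**Proof of Proposition 2:** Let $i$ be an ancestor of $j$. A directed path from $i$ to $j$ avoids $\mathrm{pa}(i)$. By faithfulness, $\Sigma_{ij|\mathrm{pa}(i)}=\mathrm{cov}(\epsilon_i,X_j)$ is nonzero. The standardized scores $\xi_i^a$ of all the errors are orthonormal in $L^2$, and $\lambda_i^a\le E\|X_i\|^2\le M_0$. By Bessel's inequality,
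$$Nt(m)^2\le\sum_{i,a}\lambda_i^a\|E(\xi_i^aX_j)\|^2\le M_0E\|X_j\|^2\le M_0^2.\qquad\square$$

**Proof of Proposition 3:** We use the following result of Koltchinskii and Lounici (2017). Let $\hat\Sigma$ be the uncentered sample covariance of $N$ independent $N(0,\Sigma)$ elements of a Hilbert space, with $\|\Sigma\|\le v$ and $\mathrm{tr}\,\Sigma\le vr$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\|\hat\Sigma-\Sigma\|\le Cv\big[\{(r+x)/N\}^{1/2}+(r+x)/N\big],\tag{8}$$
where $C$ is an absolute constant.

Let $P$ project onto the first $\min\{d,\lfloor n/(2\bar m)\rfloor\}$ coordinates of each node in $\mathsf S$. Its rank is at most $n-n_0$. The minimax characterization of singular values gives $\|\Pi_{\mathsf S}\mathbb X_{\mathsf S}\|\le\|\mathbb X_{\mathsf S}(I-P)\|$. By Lemma 1(i), the covariance of $(I-P)X_{\mathsf S}$ has norm at most $Cn^{-\gamma}$ and trace at most $Cn^{1-\gamma}$. By (8), with probability at least $1-e^{-x}$,
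$$n_0^{-1}\|\Pi_{\mathsf S}\mathbb X_{\mathsf S}\|^2\le Cn^{-\gamma}.\tag{9}$$

Let $\mathsf J=\{i,j\}$, $\Delta_i=\Sigma_{ii|\mathsf S}+\delta I$, and $\Delta=\mathrm{diag}(\Delta_i,\Delta_j)$. Let $\mathbb Y$ be the data operator of the residual $Y$ in Lemma 1(ii). Then $n_0^{-1/2}\Pi_{\mathsf S}\mathbb X_{\mathsf J}\Delta^{-1/2}=Z_1+Z_2$, where
$$Z_1=n_0^{-1/2}\Pi_{\mathsf S}\mathbb X_{\mathsf S}M\Delta^{-1/2},\qquad Z_2=n_0^{-1/2}\Pi_{\mathsf S}\mathbb Y\Delta^{-1/2}.$$
By (9), $\|Z_1\|\le C(\ell/n)^{\gamma/2}\le C(x/n)^{1/2}$.

The projection $\Pi_{\mathsf S}$ is independent of $\mathbb Y$. Hence $Z_2^*Z_2$ is distributed as the sample covariance of $n_0$ independent Gaussian elements with covariance $\Psi=\Delta^{-1/2}\Sigma_{\mathsf{JJ}|\mathsf S}\Delta^{-1/2}$. We have $\|\Psi\|\le2$. The $a$th eigenvalues of $\Sigma_{ii|\mathsf S}$ and $\Sigma_{jj|\mathsf S}$ are at most $\kappa^2a^{-\gamma}$, so
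$$\mathrm{tr}\,\Psi\le2\sum_a\min\{1,\kappa^2(\ell/a)^\gamma\}\le C\ell.$$
A second use of (8) gives $\|Z_2^*Z_2-\Psi\|\le C(x/n)^{1/2}$ and $\|Z_2\|\le C$. With probability at least $1-2e^{-x}$, we thus have
$$\|\Delta^{-1/2}(\hat\Sigma_{\mathsf{JJ}|\mathsf S}-\Sigma_{\mathsf{JJ}|\mathsf S})\Delta^{-1/2}\|\le\|Z_2^*Z_2-\Psi\|+2\|Z_1\|\|Z_2\|+\|Z_1\|^2\le\varepsilon,$$
for a suitable $C_*(m,\gamma,\kappa)$.

The diagonal blocks give $\frac12\Delta_i\le\hat\Sigma_{ii|\mathsf S}+\delta I\le\frac32\Delta_i$, and likewise for $j$. So $\|\hat R_{ij|\mathsf S}\|$ lies between $2/3$ and $2$ times $\|\Delta_i^{-1/2}\hat\Sigma_{ij|\mathsf S}\Delta_j^{-1/2}\|$. The off-diagonal block shows that this last norm is within $\varepsilon$ of $\|R^\delta_{ij|\mathsf S}\|$. $\square$

**Proof of Proposition 4:** If $i$ and $j$ are adjacent, all their triples are critical, so $\mathcal S_{ij}$ is empty. Otherwise, label them so that $i$ is not a descendant of $j$. Then $\epsilon_j$ is independent of $(X_i,X_{\mathrm{pa}(j)})$, and $\mathrm{pa}(j)\in\mathcal S_{ij}$. The skeleton is therefore correct.

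Consider an unshielded path $i-k-j$, with the same labeling. If it is a collider, every triple $(i,j,\mathsf S)$ with $k\in\mathsf S$ is critical, so no member of $\mathcal S_{ij}$ contains $k$. If it is not a collider, then $k\in\mathrm{pa}(j)$, because the orientation $j\to k\to i$ is excluded. Thus a member of $\mathcal S_{ij}$ contains $k$. Step 3 finds exactly the unshielded colliders, and Meek's rules return the CPDAG. $\square$
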